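# A short proof of the limit theorem for random subspace scores in linear regression

Claude

*Autonomous unpublished manuscript*

*Keywords:* Random subspace method; Variable importance; High-dimensional linear model; Moment inequalities

**Abstract.** Mielniczuk and Teisseyre score a regressor by averaging its squared t-statistics over randomly drawn submodels. Their main theorem identifies the score asymptotically with an average relative increase of prediction error. We give a short proof that bounds the error in one submodel and then averages the bound. Uniform control of the random errors is never needed, so the growth conditions on the number of regressors can be dropped, and bounded moments of order $4+\delta$ suffice for a random design. The published high-dimensional statement lacks a condition on the number of draws and is false without one. We prove it under the necessary and sufficient condition.

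## 1. Introduction

When regressors are too numerous to be fitted together, one can fit many small models on random subsets of them and pool the results. This idea underlies the random subspace method (RSM) of Ho (1998) and the random forests of Breiman (2001). Mielniczuk and Teisseyre (2014), cited below as MT, used it to rank variables in linear regression by averaged squared t-statistics. Their main result gives the asymptotic form of these scores. It is their Theorem 2 when the number $M$ of regressors is fixed, and their Theorem 3 when $M$ grows with the sample size.

The proof in MT, the only one known to us, shows that residual sums of squares converge uniformly over submodels. Each sum is split into three terms. Two are treated by chi-squared and normal tail bounds and a union bound. For a random design the third requires truncation of the regressors, Bernstein's inequality and uniform convergence of inverse covariance matrices, and some of these details are omitted. The closest later results on least squares in submodels, by van de Geer (2014) and Kuchibhotla et al. (2018), are also uniform.

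Our starting point is that the score is an average, so only the *average* error over submodels has to vanish. By Minkowski's inequality, a moment bound valid for each submodel holds for the average with the same constant, however many submodels there are. This removes the tail bounds, the union bounds and the truncation of regressors. Comparing quadratic forms removes the matrix inverses.

The individual tools are classical. Lemma 1 uses the canonical form of the linear model (Lehmann and Romano, 2005, Chapter 7). Lemma 2 is a comparison of empirical and population norms, as in van de Geer (2014), with a coefficient bound like that in Kuchibhotla et al. (2018). Separating the sampling error of the data from that of the draws is standard for incomplete U-statistics (Blom, 1976).

One correction is unavoidable. MT require only that the number $B_n$ of draws tends to infinity. This suffices for their Theorem 2, which we prove as stated. It does not suffice for their Theorem 3, since a given variable may then never be drawn. We prove that theorem for exactly those sequences $B_n$ for which it is true. Except for deterministic designs with unbounded signal, the condition is simply $B_n/M_n\to\infty$. Liu and Zheng (2026) assume a condition of this kind, with logarithmic factors, for a different importance measure.

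Section 2 treats a single submodel, Section 3 states the theorem, and Section 4 discusses the number of draws. The Appendix contains the proofs, which use no result of MT.

We work with the model
$$\mathbf Y=\mathbf X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2\mathbf I),\quad \sigma>0,$$
where $\mathbf X$ is an $n\times M$ matrix and $M=M_n$. The finite support $t$ of $\beta$ and the nonzero coefficients do not depend on $n$. The design is either deterministic or random. In the random case it is independent of $\varepsilon$, and its rows are independent copies of a vector $\mathbf x$ with finite second moment matrix $\Sigma=\mathbf E\,\mathbf x\mathbf x'$. A generic response is then denoted by $y$.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. The letter $c$ denotes constants that depend on neither $n$ nor the submodel. We use the following standard form of the Marcinkiewicz–Zygmund inequality (Chow and Teicher, 1997, Section 10.3): for i.i.d. variables $\zeta_j\in L^p$ with $p\ge2$,
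$$\Big\|\frac1n\sum_{j=1}^n\zeta_j-\mathbf E\zeta_1\Big\|_p\le c_p\,n^{-1/2}\|\zeta_1\|_p. \tag{1}$$

## 2. Weight of a variable in a single submodel

Fix a variable $i$ and a model size $k<\min(n,M)$, neither depending on $n$. For a set $s$ of variables, let $P_s$ be the orthogonal projection onto the span of the corresponding columns of $\mathbf X$, and put
$$\mathrm{RSS}(s)=\|\mathbf Y-P_s\mathbf Y\|^2,\qquad \lambda_{n,s}=n^{-1}\|\mathbf X\beta-P_s\mathbf X\beta\|^2 .$$
For a deterministic design let $\lambda_s=\lim_n\lambda_{n,s}$, when this limit exists and is finite. For a random design let $\lambda_s$ be the minimum of $(\beta-b)'\Sigma(\beta-b)$ over vectors $b$ supported on $s$.

To a model $m\ni i$ of size $k$ we attach three nonnegative weights:
$$W_m=\frac{\mathrm{RSS}(m\setminus\{i\})-\mathrm{RSS}(m)}{\mathrm{RSS}(m)},\qquad
\tilde w_m=\frac{\lambda_{n,m\setminus\{i\}}-\lambda_{n,m}}{\sigma^2+\lambda_{n,m}},\qquad
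w_m=\frac{\lambda_{m\setminus\{i\}}-\lambda_m}{\sigma^2+\lambda_m}.$$
The observed weight $W_m$ equals $T_{i,m}^2/(n-k)$, where $T_{i,m}$ is the t-statistic of variable $i$ in model $m$. The formula for $W_m$ also makes sense for linearly dependent columns, so we need no rank assumption.

The limiting weight $w_m$ is the quantity $t_{i,m}$ of MT. For centred random regressors they express it through multiple correlation coefficients. The two forms agree because $\sigma^2+\lambda_s=\mathrm{var}(y)(1-\rho^2_{y,\mathbf x_s})$.

The first lemma controls the effect of the noise, and the second that of a random design.

**Lemma 1.** *There are $c$ and $n_0$, depending only on $k$, such that for $n\ge n_0$ and every deterministic $\mathbf X$,*
$$\|W_m-\tilde w_m\|_3\le c\,n^{-1/2}(1+\tilde w_m).$$

For a random design let $\Sigma_m$ be the block of $\Sigma$ indexed by $m$, and put
$$\hat\Sigma=n^{-1}\mathbf X'\mathbf X,\qquad D_m=\sum_{j,l\in m\cup t}|\hat\Sigma_{jl}-\Sigma_{jl}|.$$

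**Lemma 2.** *Suppose that the smallest eigenvalue of $\Sigma_m$ is at least $\kappa>0$. Then*
$$|\lambda_{n,s}-\lambda_s|\le c\,D_m\qquad\text{for all } s\subseteq m,$$
*where $c$ depends only on $\kappa$, $\sigma$, $\|\beta\|$ and an upper bound for $\mathbf Ey^2$.*

Lemma 2 holds for every realization of the design, whether or not $D_m$ is small. There is thus no exceptional event to exclude before averaging over $m$.

## 3. Limit of the random subspace scores

The RSM computes the score of variable $i$ as follows.

**Algorithm.**

1. Draw $B=B_n$ models $m_1^*,\dots,m_B^*$, independently and uniformly among the subsets of $\{1,\dots,M\}$ of size $k$.
2. Count the number $C_i$ of draws that contain $i$.
3. Return $\mathrm{TS}_i^*=C_i^{-1}\sum_{l:\,i\in m_l^*}W_{m_l^*}$.

The symbols $P^*$, $\mathbf E^*$ and $\mathrm{Var}^*$ refer to the draws, with the data held fixed. The score is undefined when $C_i=0$, so its convergence in $P^*$-probability is understood to include $P^*(C_i=0)\to0$.

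Let $\langle f\rangle$ denote the arithmetic mean of $f_m$ over all models of size $k$ that contain $i$. The target score and the expected value of $C_i$ are, respectively,
$$ts_i=\langle w\rangle,\qquad N=N_n=kB_n/M_n .$$

We consider three kinds of design.

- **(D)** $\mathbf X$ is deterministic, $\max_{|s|\in\{k-1,k\}}|\lambda_{n,s}-\lambda_s|\to0$, and $\limsup_n ts_i<\infty$.
- **(R1)** $\mathbf X$ is random and $M$ is fixed. The rows are the first $n$ terms of an i.i.d. sequence, and $\Sigma_m$ is invertible whenever $|m|=k$.
- **(R2)** $\mathbf X$ is random and $M_n$ is arbitrary. The smallest eigenvalues of the matrices $\Sigma_m$, $|m|=k$, are uniformly bounded away from zero, and $\sup_n\max_{j\le M_n}\mathbf E|x_j|^{4+\delta}<\infty$ for some $\delta>0$.

The condition on the number of draws is
$$N_n\to\infty\qquad\text{and}\qquad \ell_n:=\big\langle\min(w,\;w^2/N_n)\big\rangle\to0. \tag{B}$$

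**Theorem 1.** *Assume (D), (R1) or (R2). Then*
$$\langle|W-w|\rangle\to0\quad\text{almost surely}. \tag{2}$$
*If (B) also holds, then for almost every data sequence*
$$\mathrm{TS}_i^*-ts_i\xrightarrow{P^*}0. \tag{3}$$

**Remark 1.** Since $\ell_n\le\langle w^2\rangle/N_n$, condition (B) reduces to $B_n/M_n\to\infty$ whenever $\langle w^2\rangle$ is bounded. This is the case for fixed $M$. It is the case under (R1) and (R2), where $w_m\le\mathbf Ey^2/\sigma^2$. It is also the case under (D) when $\|\mathbf X\beta\|^2=O(n)$, because the $\lambda_s$ are then uniformly bounded.

**Remark 2.** For fixed $M$, condition (D) says only that the limits $\lambda_s$ exist, and (B) says only that $B_n\to\infty$. Cases (D) and (R1) therefore give Theorem 2 of MT, with second moments in place of fourth moments.

**Remark 3.** Cases (D) and (R2) cover all designs allowed in Theorem 3 of MT. Condition (D) consists of their assumptions (i) and (iii). Their assumption (ii), $\log M_n=o(n)$, is not needed. For a random design they assume the eigenvalue bound, $M_n=O(n^\alpha)$ and bounded moments of order $4\alpha+4+\delta$, which together imply (R2). The variant in their Remark 4, with a uniform Cramér condition, also implies (R2).

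## 4. Number of draws

The argument in MT controls the sum of the sampled weights divided by $B$, and then divides by $C_i/B$. This ratio has mean $k/M_n$, so the division is harmless only for bounded $M_n$. The next result shows that (B) is exactly the missing condition. It is not used in the proof of Theorem 1.

**Proposition 1.** *Assume (D), (R1) or (R2). If (3) holds for a data sequence that satisfies (2), then (B) holds.*

The following examples satisfy all the printed assumptions of Theorem 3 of MT, and each violates one half of (B). In both, $k=2$, $M_n=n$, $t=\{1\}$, $\beta_1=\sigma=1$ and $i=1$.

**Example 1.** Let $z_1,z_2,\dots$ be independent standard normal variables. Put $x_j=z_j$ for odd $j$ and $x_j=z_1+z_j$ for even $j$. Then $w_{\{1,j\}}$ equals $1$ for odd $j>1$ and $1/2$ for even $j$, so $ts_1\to3/4$.

Take $B_n=n$. The score is undefined with probability tending to $e^{-2}$, and no convention for that event restores (3). Indeed, $P^*(C_1=1)\to2e^{-2}$. Given $C_1=1$, the score is the weight $W_m$ of one uniformly chosen model $m\ni1$. By (2), its distance from $\{1/2,1\}$ then tends to zero in probability.

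**Example 2.** Let $h_j=j$ if $j$ is a power of $2$, and $h_j=1$ otherwise. In terms of the standard basis $u_1,\dots,u_n$, let the first column of $\mathbf X$ be $n^{5/2}u_1$ and the $j$-th column be $n^{5/2}u_1+\sqrt{nh_j}\,u_j$ for $j\ge2$. If $1\in s$, then $\lambda_{n,s}=0$. For other nonempty $s$,
$$\lambda_{n,s}=\min_b\Big\{n^4\Big(1-\sum_{j\in s}b_j\Big)^2+\sum_{j\in s}h_jb_j^2\Big\}=\Big(n^{-4}+\sum_{j\in s}h_j^{-1}\Big)^{-1}.$$
Hence $\lambda_s=(\sum_{j\in s}h_j^{-1})^{-1}\le n$ and $|\lambda_{n,s}-\lambda_s|\le n^{-4}\lambda_s^2\le n^{-2}$. Also $w_{\{1,j\}}=h_j$, which gives $2-o(1)\le ts_1\le3+o(1)$. Thus (D) holds.

Take $B_n=\lceil n^{3/2}\rceil$, so that $N_n\to\infty$. The probability of drawing some $\{1,j\}$ with $j$ a power of $2$ is at most $B_n\log_2n/\binom n2\to0$. Outside this event every sampled $w_m$ equals $1$. By (2) and Markov's inequality, $\mathrm{TS}_1^*\to1$ in $P^*$-probability, and (3) fails.

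## 5. Conclusions

The limit theorem for RSM scores follows from two inequalities for a single submodel, combined with Minkowski's and Chebyshev's inequalities. Under (D) and (R2), the number of regressors may grow at any rate relative to the sample size. It constrains only the number of draws, and (B) states that constraint exactly. As in MT, the result concerns a given variable and a fixed subspace size. It does not assert that all $M_n$ scores converge simultaneously.

## Appendix. Proofs

### A.1. Proof of Lemma 1

By rescaling, assume $\sigma=1$. If $P_m=P_{m\setminus\{i\}}$, both weights vanish. Otherwise choose an orthonormal basis $e_1,e_2,\dots$ of the range of $\mathbf I-P_{m\setminus\{i\}}$ such that $e_1$ spans the range of $P_m-P_{m\setminus\{i\}}$ and $(\mathbf I-P_m)\mathbf X\beta$ is a multiple of $e_2$.

Put $a_j=e_j'\mathbf X\beta$ and $g_j=e_j'\varepsilon$. Then $a_j=0$ for $j\ge3$, and the $g_j$ are independent standard normal variables. The sum $S=\sum_{j\ge3}g_j^2$ is chi-squared with $\nu$ degrees of freedom, where $n-k-1\le\nu\le n$. In these coordinates,
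$$\sqrt{W_m}=\frac{|a_1+g_1|}{R},\quad R=\sqrt{(a_2+g_2)^2+S};\qquad\quad \sqrt{\tilde w_m}=\frac{|a_1|}{r},\quad r=\sqrt{a_2^2+n}.$$
The triangle inequality in the plane gives $|R-r|\le|g_2|+|\sqrt S-\sqrt n|$. Since $R\ge\sqrt S$,
$$\big|\sqrt{W_m}-\sqrt{\tilde w_m}\big|\le\frac{|g_1|+\sqrt{\tilde w_m}\,|R-r|}{R}\le\xi\sqrt{1+\tilde w_m},\qquad
\xi:=\frac{|g_1|+|g_2|+|\sqrt S-\sqrt n|}{\sqrt S}.$$
Therefore $|W_m-\tilde w_m|\le(2\xi+\xi^2)(1+\tilde w_m)$, and it suffices to show that $\|\xi\|_6=O(n^{-1/2})$.

The numerator of $\xi$ is bounded in $L^{12}$, by $|\sqrt S-\sqrt n|\le|S-n|/\sqrt n$ and (1). For $\nu>12$ the chi-squared density gives $\mathbf ES^{-6}=\prod_{j=1}^6(\nu-2j)^{-1}$, so $\|S^{-1/2}\|_{12}=O(n^{-1/2})$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.2. Proof of Lemma 2

For $b$ supported on $m$ put
$$Q(b)=\sigma^2+(\beta-b)'\Sigma(\beta-b),\qquad \hat Q(b)=\sigma^2+(\beta-b)'\hat\Sigma(\beta-b).$$
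We have $\kappa\|b\|^2\le b'\Sigma b\le2Q(b)+2Q(0)$, where $Q(0)=\mathbf Ey^2$. Since $Q(b)\ge\sigma^2$, this gives $\|\beta-b\|^2\le c\,Q(b)$. Hence
$$|\hat Q(b)-Q(b)|\le D_m\|\beta-b\|^2\le cD_m\,Q(b).$$
As $\hat Q\ge0$, it follows that $\max(0,1-cD_m)\,Q\le\hat Q\le(1+cD_m)\,Q$. The same inequalities hold between the minima of $\hat Q$ and $Q$ over $b$ supported on $s$. These minima are $\sigma^2+\lambda_{n,s}$ and $\sigma^2+\lambda_s$, so
$$|\lambda_{n,s}-\lambda_s|\le cD_m(\sigma^2+\lambda_s)\le cD_m\,\mathbf Ey^2 .\qquad ∎$$

### A.3. Proof of Theorem 1

We twice use the implication
$$\|U_n\|_p=O(n^{-1/2})\ \text{ for some } p>2\quad\Longrightarrow\quad U_n\to0\ \text{ a.s.} \tag{4}$$
It holds because a tail of the series $\sum_n|U_n|^p$ has finite expectation. Note also that $\langle w\rangle$ is bounded in all three cases. Under (D) this is assumed, and under (R1) and (R2) we have $w_m\le\mathbf Ey^2/\sigma^2\le c$.

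*The design.* Put $\Delta_s=\lambda_{n,s}-\lambda_s$. By the definitions,
$$|\tilde w_m-w_m|=\frac{|\Delta_{m\setminus\{i\}}-(1+w_m)\Delta_m|}{\sigma^2+\lambda_{n,m}}\le\frac{1+w_m}{\sigma^2}\big(|\Delta_{m\setminus\{i\}}|+|\Delta_m|\big).$$
Under (D) the average of the right-hand side tends to zero. For a random design it is at most $c\langle D\rangle$, by Lemma 2.

Under (R1), $\langle D\rangle\to0$ a.s. by the strong law of large numbers. Under (R2), the products $x_jx_l$ are uniformly bounded in $L^p$ for $p=2+\delta/2$. Each $D_m$ has at most $(k+|t|)^2$ terms, so (1) and Minkowski's inequality give $\|\langle D\rangle\|_p\le cn^{-1/2}$, and (4) applies. Thus in every case
$$\langle|\tilde w-w|\rangle\to0\quad\text{a.s.} \tag{5}$$

*The noise.* Let $U_n=\langle|W-\tilde w|\rangle/\langle1+\tilde w\rangle$. Lemma 1 and Minkowski's inequality, applied conditionally on $\mathbf X$, give $\|U_n\|_3\le cn^{-1/2}$ for $n\ge n_0$. By (4), $U_n\to0$ a.s. By (5), the denominator $\langle1+\tilde w\rangle$ is a.s. bounded. Hence $\langle|W-\tilde w|\rangle\to0$ a.s., which with (5) proves (2).

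*The draws.* Fix a data sequence that satisfies (2). For any family $f=(f_m)$ put
$$Z(f)=\frac1N\sum_{l:\,i\in m_l^*}f_{m_l^*},$$
so that $\mathrm{TS}_i^*=Z(W)/Z(1)$. Each draw contains $i$ with probability $k/M=N/B$, and given this event it is uniform among the models containing $i$. Since the draws are independent,
$$\mathbf E^*Z(f)=\langle f\rangle,\qquad \mathrm{Var}^*Z(f)\le\langle f^2\rangle/N. \tag{6}$$
In particular $Z(1)=C_i/N\to1$ in $P^*$-probability, because $N\to\infty$.

Write $w=u+v$ with $u=w\,I\{w\le N\}$, so that $\ell_n=\langle u^2\rangle/N+\langle v\rangle$. Apply the variance bound in (6) to $u$, and the formula for the mean to $v$ and to $|W-w|$. This gives
$$\mathbf E^*|Z(W)-\langle w\rangle|\le\langle|W-w|\rangle+\sqrt{\ell_n}+2\ell_n\to0 .$$
Since $ts_i=\langle w\rangle$ is bounded, division by $Z(1)$ yields (3). ∎

### A.4. Proof of Proposition 1

From $k/M\le k/(k+1)$ we get $P^*(C_i=0)=(1-k/M)^B\ge e^{-(k+1)N}$. Thus (3) forces $N\to\infty$, and hence $B\to\infty$. By (6) and (2), $Z(1)\to1$ and $Z(W)-Z(w)\to0$ in $P^*$-probability. Together with (3), this gives $Z(w)-\langle w\rangle\to0$ in $P^*$-probability.

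We finish with the classical Laplace transform method for sums of nonnegative variables (cf. Feller, 1971, Chapter XIII). By bounded convergence, $\mathbf E^*e^{-Z(w)}=e^{-\langle w\rangle}+o(1)$. On the other hand, put $\gamma=N\langle1-e^{-w/N}\rangle$, so that $0\le\gamma\le\langle w\rangle$. Independence of the draws gives
$$\mathbf E^*e^{-Z(w)}=(1-\gamma/B)^B=e^{-\gamma}+o(1).$$
As $\langle w\rangle$ is bounded, it follows that $\langle w\rangle-\gamma\to0$. Finally, $e^{-x}-1+x\ge\min(x,x^2)/3$ for $x\ge0$. Taking $x=w_m/N$ and averaging over $m$, we obtain $\ell_n\le3(\langle w\rangle-\gamma)\to0$. ∎
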